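# Peer Effects without Instruments: Identification from Cohort Fluctuations in Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies peer effects in a two-sided matching market observed for repeated cohorts. There is a fixed number of large groups, cohorts are sampled from one population, aggregate shocks are of the order of sampling error, and the market stays near a regular equilibrium. Individuals may sort on unobservables and on an index of their realized peers. We show that the usual cohort-to-cohort regression can be inconsistent however large the groups are. Under a rank condition, peer effects are nevertheless identified from covariances with the composition of *other* groups, without excluded variables or exchangeability. With full-support tastes and qualifications, three covariates generically suffice. Further rank conditions identify the value of a seat and resolve the reflection problem. Across many markets, a fixed number of cohorts gives a consistent estimator of a weighted average peer effect.

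## 1 Introduction

People are influenced by those with whom they study and work, and they also compete for places among them. A school whose students do well may have good peers, good teaching, or merely good applicants. Separating these explanations has been a central problem since Manski (1993). This paper gives conditions under which repeated observations of one market separate them without an instrument.

Sheng and Sun (2025) brought two-sided matching to this problem. They distinguish two channels of selection bias: an individual's unobservables affect her own assignment, and they affect the equilibrium admission cutoffs. They remove the second channel by assuming that groups form at the large-market cutoffs. They correct for the first using index restrictions, excluded variables and exchangeable unobservables. Sorting on prospective peers and anticipated outcomes is left outside their model. Applied work often avoids modeling selection altogether. It compares successive cohorts of one school and treats changes in composition as random (Hoxby, 2000; Lavy and Schlosser, 2011).

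Our starting point is the second channel. In a market of $n$ individuals, cutoffs fluctuate on the scale $n^{-1/2}$, and so does group composition. A strong applicant pool gives a student better peers. It also raises the standard that she had to meet. The resulting bias in the cohort regression need not shrink with $n$. In a simple market with no peer effects, the peer coefficient converges to $3/10$, even in the school that rejects nobody.

The same fluctuations solve the problem. A peer effect stays within a group, whereas sorting moves people between groups. We show that the covariances created by sorting lie in a low-dimensional space, which the covariates of other groups reveal under a rank condition. Removing that space leaves the peer effect. The researcher observes only memberships, covariates and outcomes. Covariates may be correlated with unobserved tastes, qualifications and potential outcomes.

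We obtain four main results.

First, Theorem 4.1 identifies peer effects by a closed formula. The formula is unchanged when individuals choose groups by an unknown index of their realized peers, or respond to current shocks to group quality. Under a support condition, its rank condition holds generically with three covariates, whatever the fixed number of groups. One covariate suffices in the basic matching model.

Second, in the basic model with full support, unique limiting cutoffs and a discrete covariate, the rank condition is necessary under deferred acceptance (Theorem 4.2). In particular, when cutoffs affect a group's composition, no estimator based on that group's data alone is consistent throughout our class of outcome equations.

Third, further rank conditions identify the equilibrium value of an additional seat (Theorem 4.3). In the linear-in-means model they separate endogenous effects, contextual effects and group effects.

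Fourth, long panels are not needed when there are many markets. With $G$ selective groups per market, a nonnegatively weighted average of peer effects can be estimated from $G+2$ cohorts in the basic model, and from $3G+2$ under sorting on peers (Theorem 5.2).

These results have a price. Unlike Sheng and Sun, we need repeated cohorts. Individuals must be sampled independently from a stable population, aggregate shocks must be of order $n^{-1/2}$, and outcomes must depend smoothly on finitely many means within one's own group.

Our work draws on several earlier ideas. Linear expansions of market-clearing cutoffs and prices appear in Agarwal and Somaini (2018) and Munro, Kuang and Wager (2025). The extra variance of a mean selected at a sample quantile is classical (Stigler, 1973). Deaton (1985) subtracts sampling variance from the moments of cohort means. Glaeser, Sacerdote and Scheinkman (1996) and Graham (2008) infer social interactions from excess variance, and Gabaix and Koijen (2024) use idiosyncratic shocks to identify aggregate responses. Sørensen (2007) uses other agents' characteristics to shift a match, an exclusion restriction that peer effects violate. Leshno (2022) studies continuum matching with peer preferences.

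Our formula is closest in spirit to proxy methods (Kuroki and Pearl, 2014; Miao, Geng and Tchetgen Tchetgen, 2018), which Egami and Tchetgen Tchetgen (2024) apply to peer effects. Here the equilibrium supplies both the proxies and the dimension of the confounder. Moreover, under sorting on peers the noise in the proxies helps to determine the confounder, so the usual conditional independence restrictions are not available.

Among other treatments of selection, Altonji and Mansfield (2018) control for sorting with group means and obtain lower bounds on the importance of group effects. Jackson (2013) uses observed assignment rules to address selection into peers within schools. He, Sinha and Sun (2024) identify the matching model with excluded shifters. Kim (2026) dispenses with exclusions in a selection model with linear outcomes and no peer effects. Arkhangelsky and Rutgers (2025) and Bengtsson and Engström (2026) identify equilibrium policy effects from reports or instruments, neither of which we observe.

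Section 2 presents the model, and Section 3 characterizes selection bias. Section 4 studies identification and Section 5 estimation. Section 6 concludes. Proofs are in the Supplemental Appendix.

## 2 Model

### 2.1 Social Interactions

A cohort has $n$ individuals, each of whom joins one group in $\mathcal G=\{0,1,\dots,G\}$. The number $G\ge1$ is fixed. Individual $i$ has a type $\theta_i$ that collects her observed and unobserved traits. For a function $w$ of the type, $\bar w_g$ denotes its mean over the members of $g$, or zero if there are none.

The researcher observes the group $g_i$, covariates $z_i=z(\theta_i)\in\mathbb R^d$, and the outcome
$$y_i=f_g(\theta_i,\bar\phi_g)+n^{-1/2}\omega_g,\qquad g=g_i. \tag{2.1}$$
The functions $f_g$ and the vector of traits $\phi(\theta)$ are unknown, as is the finite dimension of $\phi$. The traits need not be observed. The term $\omega_g$ is a shock to group $g$ in this cohort. Equation (2.1) allows arbitrary group effects, nonlinear and heterogeneous peer effects, and individual gains from particular groups.

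**Example 2.1.** The linear-in-means model is
$$y_i=\alpha_g+\gamma_1\bar y_g+\gamma_2'\bar z_g+\epsilon_{ig}+(1-\gamma_1)n^{-1/2}\omega_g,\qquad |\gamma_1|<1,$$
where $\epsilon_{ig}=\epsilon_g(\theta_i)$ includes the effect of own covariates. Solving for $\bar y_g$ puts it in the form (2.1):
$$y_i=\epsilon_{ig}+\frac{\alpha_g+\gamma_2'\bar z_g+\gamma_1\bar\epsilon_g}{1-\gamma_1}+n^{-1/2}\omega_g. \tag{2.2}$$

### 2.2 Group Formation

**Utility.** Group $0$ admits everyone. Group $g\ge1$ has capacity $n_g$ and ranks individuals by a qualification $v_{ig}\in[0,1]$. Utility is
$$u_{ig}=\xi_{ig}+\rho_i m_g,$$
where $(\xi_i,v_i,\rho_i)$ is part of the type. The *reputation* $m_g$ is measured relative to group $0$, so $m_0=0$, and
$$m_g=\bar\chi_g-\bar\chi_0+n^{-1/2}\nu_g,\qquad g\ge1. \tag{2.3}$$
Here $\bar\chi_g$ is the mean of an unknown scalar $\chi_g(\theta_j)$ over the members of $g$. The popularity shocks $\nu$ may be correlated with the outcome shocks $\omega$.

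We distinguish three nested cases, each with a dimension $k$ used below.

| Case | Restriction | Individuals respond to | $k$ |
|---|---|---|---|
| I | $\chi=0,\ \nu=0$ | cutoffs | $G$ |
| II | $\chi=0$ | cutoffs and shocks | $2G$ |
| III | none | cutoffs, shocks and realized peers | $3G$ |

Case I is the matching model of Sheng and Sun (2025), with one open group and no index structure. Case III covers anticipated outcomes. If utility is a personal taste plus $\rho_i$ times the outcome (2.2), then (2.3) holds with $\chi_g=(\gamma_2'z+\gamma_1\epsilon_g)/(1-\gamma_1)$ and $\nu_g=\omega_g-\omega_0$.

**Equilibrium.** A *state* $\pi=(p,m)\in\mathbb R^{2G}$ lists cutoffs and reputations. Let $g(\theta;\pi)$ be the favorite group of type $\theta$ in $\{0\}\cup\{h:v_h\ge p_h\}$, with ties broken by index. Define
$$\sigma_g(\pi)=\Pr\{g(\theta;\pi)=g\},\qquad \mu_g(w;\pi)=\mathbb E[w(\theta)\mid g(\theta;\pi)=g].$$
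A limiting equilibrium $\pi^*$ with capacity shares $s_g$ solves
$$\sigma_g(\pi)-s_g=0,\qquad \mu_g(\chi_g;\pi)-\mu_0(\chi_0;\pi)-m_g=0,\qquad g=1,\dots,G. \tag{2.4}$$
We write $\mathbb E_g$, $\mathrm{Var}_g$ and $\mathrm{Cov}_g$ for moments conditional on $g(\theta;\pi^*)=g$. The limiting own outcome is $o_g(\theta)=f_g(\theta,\mathbb E_g\phi)$.

A function $w$ of the type is *smooth* if it is bounded and each map $\pi\mapsto\mathbb E[w\,1\{g(\theta;\pi)=h\}]$ has a Lipschitz derivative near $\pi^*$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-c})$ for every $c$.

**Assumption 1 (Sampling).** Types are i.i.d. with law $P$. The vector $(\nu,\omega)$ is independent of the types, has mean zero and is sub-Gaussian. Neither law depends on $n$. Capacities satisfy $n_g=ns_g+O(1)$, with $s_g>0$ and $s_0=1-\sum_{g\ge1}s_g>0$.

**Assumption 2 (Regularity).**

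(i) The taste $\rho$ is bounded. Each $v_g$ has a bounded density. Each $\xi_g-\xi_h$, $g\neq h$, has a uniformly bounded density given $\rho$.

(ii) Each $f_g(\theta,\cdot)$ and its first two derivatives are bounded on bounded sets, uniformly in $\theta$.

(iii) The functions $1,z,\phi,\chi_g,o_g$ are smooth, and $V_g=\mathrm{Var}_g(z)$ is nonsingular.

(iv) The cutoffs $p^*$ lie in $(0,1)^G$, and the Jacobian $J$ of (2.4) at $\pi^*$ is nonsingular.

**Assumption 3 (Equilibrium).** Memberships are $g_i=g(\theta_i;\pi_n)$, where $\pi_n$ is a function of the types and shocks. W.o.p., $\pi_n$ is within a deterministic $o(1)$ of $\pi^*$, the size $N_g$ of each group $g\ge1$ is $n_g+O(\log^2n)$, and (2.3) holds up to $O(n^{-1}\log^2n)$.

The tolerance allows for the fact that exact equilibria can fail to exist under peer preferences. Lemma S.2 shows that states satisfying Assumption 3 exist. The limiting market may have several equilibria, provided that all cohorts stay near the same one.

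In Case I, the stable matchings are the assignments at market-clearing cutoffs, meaning $p\in[0,1]^G$ with $N_g\le n_g$ and equality if $p_g>0$ (Azevedo and Leshno, 2016). If $p^*$ is the only vector that clears the limiting market in this sense, Lemma S.2 shows that every stable matching satisfies Assumption 3.

**Peer effects.** Define the *spillover* of a type by
$$a_g(\theta)=\mathbb E_g[\partial_2f_g(\cdot,\mathbb E_g\phi)]\,\{\phi(\theta)-\mathbb E_g\phi\},$$
where $\partial_2$ is the derivative in the second argument. Suppose a member of type $\theta'$ is replaced by one of type $\theta$, with everyone else held fixed. In the limit, the total outcome of the other members changes by $a_g(\theta)-a_g(\theta')$. Our parameter is
$$\beta_g=V_g^{-1}\mathrm{Cov}_g(z,a_g).$$
If $z$ indicates gender, $\beta_g$ is the effect on classmates of replacing a randomly chosen boy with a randomly chosen girl from the group's population. As in Hoxby (2000) and Graham, Imbens and Ridder (2010), it includes the unobserved traits that accompany $z$. If $z$ is a vector of cell indicators, $\beta_g$ determines $\mathbb E_g[a_g\mid z]$.

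## 3 Selection Bias

### 3.1 Fluctuations across Cohorts

Define the sampling errors in composition and demand at the limiting state:
$$e_h(w)=\frac1{s_h\sqrt n}\sum_i1\{g(\theta_i;\pi^*)=h\}\{w(\theta_i)-\mathbb E_hw\},$$
$$D_h=\frac1{\sqrt n}\sum_i\big(1\{g(\theta_i;\pi^*)=h\}-s_h\big).$$
Linearizing the equilibrium conditions suggests that $\sqrt n(\pi_n-\pi^*)$ is close to
$$F=-J^{-1}\begin{pmatrix}(D_h)_{h\ge1}\\ (e_h(\chi_h)-e_0(\chi_0)+\nu_h)_{h\ge1}\end{pmatrix}.$$
Let $\Lambda_h=\partial_\pi\mu_h(z;\pi^*)$ and $\lambda_g'=\partial_\pi\mu_g(o_g+a_g;\pi^*)$. The corresponding approximations to the group means are
$$\mathcal Z_h=e_h(z)+\Lambda_hF,\qquad \mathcal Y_g=e_g(o_g+a_g)+\lambda_g'F+\omega_g. \tag{3.1}$$

Put $\Omega=\mathrm{Var}(F)$, $B_h=\mathrm{Cov}(e_h(z),F)$ and $c_g=\mathrm{Cov}_g(z,o_g)$. None of these depends on $n$. Stack the blocks $\Lambda_h$ and $B_h$ into $\Lambda$ and $B$. Let $\iota_g$ place a $d$-vector in block $g$ and zeros elsewhere. Finally, let $\Delta_n=n^{-1/2}\log^3n$.

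**Theorem 3.1 (Excess covariances).** Under Assumptions 1–3, the differences $\sqrt n(\bar z_h-\mathbb E_hz)-\mathcal Z_h$ and $\sqrt n(\bar y_g-\mathbb E_go_g)-\mathcal Y_g$ converge to zero in every moment. Moreover, for a fixed group $g$,
$$n\,\mathrm{Cov}(\bar z_h,\bar z_l)=1\{h=l\}V_h/s_h+K_{hl}+O(\Delta_n),$$
$$n\,\mathrm{Cov}(\bar z_h,\bar y_g)=1\{h=g\}c_g/s_g+q_h+O(\Delta_n),$$
where
$$K=\Lambda\Omega\Lambda'+\Lambda B'+B\Lambda', \tag{3.2}$$
$$q=\iota_gV_g\beta_g/s_g+\Lambda\,\mathrm{Cov}(F,\mathcal Y_g)+B\lambda_g. \tag{3.3}$$

The matrices $V_h$ and $c_g$ are limits of within-group sample covariances in a single cohort. Hence the *excess covariances* $K$ and $q$ are identified.

Define the *sorting space*
$$\mathcal S=\mathrm{range}(\Lambda\Omega)+\mathrm{range}(B).$$
Any covariance with $F$ lies in the range of $\Omega$. Thus (3.2) and (3.3) give
$$\mathrm{range}(K)\subseteq\mathcal S,\qquad q-\iota_gV_g\beta_g/s_g\in\mathcal S. \tag{3.4}$$

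To bound its dimension, let $r_h=\mathrm{Cov}_h(z,\chi_h)$. The errors $e_h$ are uncorrelated across groups and with every $D_l$. Therefore $B=B^0\Gamma'$, where
$$\Gamma=-J^{-1}\begin{pmatrix}0\\I_G\end{pmatrix},\qquad B^0_{hl}=\frac{r_h}{s_h}\big(1\{h=l\}-1\{h=0\}\big),\quad h\in\mathcal G,\ l\ge1. \tag{3.5}$$
So $B$ has rank at most $G$, and it vanishes in Cases I and II. The matrix $\Omega$ has rank at most $2G$, and rank $G$ in Case I. In each case, $\dim\mathcal S\le k$.

These restrictions are testable. The rank of $K$ cannot exceed $k$. In Cases I and II, $K$ is also positive semidefinite, so within our model a negative eigenvalue reveals sorting on realized peers.

### 3.2 The Cohort Regression

Pool the cohorts of group $g$ and regress $y_i$ on a constant, $z_i$ and $\bar z_g$. The coefficient on $\bar z_g$ is the between-cohort slope minus the within-cohort slope $b_g=V_g^{-1}c_g$. By Theorem 3.1, its population value converges to
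$$\beta_g^c=(V_g/s_g+K_{gg})^{-1}(c_g/s_g+q_g)-b_g.$$
Leave-out means give the same limit. In Case I, $\mathrm{Cov}(F,\mathcal Y_g)=\Omega\lambda_g$, and substitution yields
$$\beta_g^c-\beta_g=(V_g/s_g+\Lambda_g\Omega\Lambda_g')^{-1}\Lambda_g\Omega\,\{\lambda_g-\Lambda_g'(b_g+\beta_g)\}.$$
The bias arises because cutoffs move both the covariates and the part of members' quality that the covariates do not explain. It does not depend on $n$.

**Example 3.1.** Let $z$ and $\epsilon$ be independent and uniform on $[0,1]$. Everyone prefers group $1$, which admits half of the cohort according to $v=(z+\epsilon)/2$. The outcome is $y=\epsilon$, so there are no peer effects.

Here $p^*=1/2$. In both groups, $V_g=1/18$ and $c_g=-1/36$. In the cutoff coordinate, $\Omega=1/16$ and $\Lambda_g=\lambda_g=2/3$. Every entry of $K$ and $q$ is therefore $1/36$, and
$$\beta_0^c=\beta_1^c=\frac{-1/18+1/36}{1/9+1/36}+\frac12=\frac3{10}.$$
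Restricting attention to a nonselective school does not remove the bias.

## 4 Identification

### 4.1 Peer Effects

Fix a group $g$. Let $\mathcal H$ be a set of other groups whose covariates are observed. Write $\mathcal S_{\mathcal H\cup\{g\}}$ for the projection of $\mathcal S$ onto the blocks in $\mathcal H\cup\{g\}$. The *rank condition* is
$$\mathrm{rank}\,K_{\mathcal H\mathcal H}=\dim\mathcal S_{\mathcal H\cup\{g\}}. \tag{4.1}$$
It holds whenever $\mathrm{rank}\,K_{\mathcal H\mathcal H}=k$, which is a property of the observed covariates alone.

**Theorem 4.1 (Identification without instruments).** Under Assumptions 1–3 and (4.1), in each of Cases I–III,
$$\beta_g=s_gV_g^{-1}\big(q_g-K_{g\mathcal H}K_{\mathcal H\mathcal H}^{+}\,q_{\mathcal H}\big), \tag{4.2}$$
where $+$ denotes the Moore–Penrose inverse.

The composition of other groups covaries with outcomes in $g$ only through sorting. Formula (4.2) uses this covariance to recover the sorting component of $q_g$. In Example 3.1 it returns $\beta_g=0$.

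It may be surprising that the formula survives sorting on peers. A better peer then raises outcomes and also attracts better applicants. What separates the two responses is that attraction is relative. Raising the quality index of $g$ has the same effect on choices as lowering that of every other group. Accordingly, the vectors in the range of $B$ have blocks $t_hr_h/s_h$ with $\sum_ht_h=0$. If every $r_h$ is nonzero, no nonzero vector of this kind is confined to one group, as a peer effect is.

The next result shows that the rank condition asks little of the covariates.

**Assumption 4 (Support).** We have $\rho>0$. Given $\rho$, the vector $(\xi,v)$ has a positive density on $\mathbb R^{G+1}\times(0,1)^G$ that is bounded and Lipschitz on compact sets, uniformly in $\rho$. When Case II is maintained, $\mathrm{Var}(\nu)$ is nonsingular. When Case III is maintained, $\mathrm{Var}_h(\chi_h)>0$ for every $h$.

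**Proposition 4.1 (Genericity).** Fix a group formation model satisfying Assumptions 1, 2 and 4. Let $\mathcal H=\mathcal G\setminus\{g\}$ and $d\ge k/G$. There is a smooth $z^0$ such that, for every smooth $z$, the covariates $z+tz^0$ give $\mathrm{rank}\,K_{\mathcal H\mathcal H}=k$ for all but finitely many $t\in\mathbb R$.

Thus one, two and three covariates generically suffice in Cases I, II and III. Although (4.2) uses only second moments, in the basic model nothing else in the data can replace the rank condition.

**Theorem 4.2 (Necessity).** Consider Case I under Assumptions 1, 2 and 4. Suppose that $p^*$ is the unique limiting market-clearing vector and that groups form by individual-proposing deferred acceptance. Let $z$ consist of indicators for all but one value of a finitely valued covariate.

If (4.1) fails, there are two outcome equations that satisfy the assumptions and have different $\beta_g$, but for which the laws of one cohort's individual-level data from $\mathcal H\cup\{g\}$ are at total variation distance $o(1)$. Consequently, no estimator based on $T$ independent cohorts is consistent for both along every sequence $n,T\to\infty$.

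With $\mathcal H$ empty, (4.1) fails as soon as some cutoff has a first-order effect on the mean covariates of $g$.

### 4.2 Group Effects

Suppose now that all groups are observed. Let $W=\sum_gs_g\mathbb E_go_g$ be the limiting mean outcome. The *value of a seat* in group $h\ge1$ is
$$\kappa_h=\partial W/\partial s_h,$$
where $s_0$ and the equilibrium adjust. It includes the chain of reassignments, the resulting peer effects, and the re-sorting that they induce. The selection bias in a raw comparison of group means is
$$\tau_h=\mathbb E_ho_h-\mathbb E_0o_0-\kappa_h.$$
Let $\eta_h$ be the derivative of $W$ with respect to a constant added to the right side of (2.3) for group $h$. Write $\bar z$ and $\bar y$ for means over the whole cohort.

**Theorem 4.3 (Value of a seat).** Under Assumptions 1–3,
$$\lim_n n\,\mathrm{Cov}(\bar z,\bar y)-\sum_{g}s_g(c_g+V_g\beta_g)=\sum_{h\ge1}s_h(\mathbb E_hz-\mathbb Ez)\tau_h+\sum_{h\ge1}(r_h-r_0)\eta_h. \tag{4.3}$$
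Suppose that (4.1) holds for every group. Then $\kappa_1,\dots,\kappa_G$ are identified under either of the following maintained conditions.

(a) Either $\chi=0$ or $\eta=0$, and the $G$ vectors $\mathbb E_hz-\mathbb E_0z$ are linearly independent.

(b) Individuals value peers by their spillovers, so that each $\chi_h-a_h$ is constant. In addition, the $2G$ vectors $\mathbb E_hz-\mathbb E_0z$ and $V_h\beta_h-V_0\beta_0$ are linearly independent.

These conditions require $d\ge G$ and $d\ge2G$, respectively. The coordinates of $z$ may be transformations of fewer underlying variables.

### 4.3 The Reflection Problem

**Corollary 4.1.** Consider Example 2.1 under Assumptions 1–3, in any of Cases I–III.

(i) If (4.1) holds for two groups with different within-group slopes $b_g\ne b_h$, then $\gamma_1$ and $\gamma_2$ are identified.

(ii) Suppose in addition that $\epsilon_{ig}$ does not depend on $g$, that (4.1) holds for all groups, and that the vectors $\mathbb E_hz-\mathbb E_0z$ are linearly independent. Then the group effects $\alpha_h-\alpha_0$ are identified.

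Selection can make within-group slopes differ even when the effect of own covariates is the same everywhere. Part (i) thus extends the insight of Brock and Durlauf (2001) that selection can help with reflection. Here the group effects are unrestricted and the selection equation is never estimated.

## 5 Estimation

### 5.1 One Market

Suppose that we observe $T$ independent cohorts. Estimate $V_h$ and $c_g$ by averaging within-group sample covariances. Estimate $K$ and $q$ from the across-cohort sample covariances in Theorem 3.1. Let $\hat\beta_g$ be the resulting version of (4.2), where eigenvalues of $\hat K_{\mathcal H\mathcal H}$ below $\min(n,T)^{-1/4}$ in absolute value are set to zero before inversion.

**Theorem 5.1 (Consistency).** Under Assumptions 1–3 and (4.1), as $n,T\to\infty$ in any manner,
$$\hat\beta_g-\beta_g=O_p(T^{-1/2}+\Delta_n).$$

### 5.2 Many Markets with Few Cohorts

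With few cohorts, $K$ cannot be estimated consistently within a market. We avoid the inverse in (4.2) by multiplying through by a determinant, a device familiar from panel models with random coefficients (Graham and Powell, 2012).

In each market, choose a group $g$, a coordinate $x$ of $z$, and a vector $\bar w$ of $k$ covariate means from other groups. Let $K_{ww}$ be the corresponding submatrix of $K$. For cohorts $t=1,\dots,k+2$, put
$$A_t=\sqrt n\begin{pmatrix}\bar w_t\\ \bar x_{gt}\end{pmatrix},\qquad \tilde A_t=\sqrt n\begin{pmatrix}\bar w_t\\ \bar y_{gt}\end{pmatrix},\qquad Q_t=\begin{pmatrix}1&\tilde A_t'\\ A_t&A_t\tilde A_t'-\hat C_t\end{pmatrix}.$$
An entry of $\hat C_t$ that pairs two variables from the same group $h$ is their within-group sample covariance divided by $s_h$. Its other entries are zero. Let $Q_t^-$ omit the last row and column of $Q_t$.

For $j$ matrices of size $j\times j$, the *mixed discriminant* $\mathsf D(Q_1,\dots,Q_j)$ is $1/j!$ times the coefficient of $t_1\cdots t_j$ in $\det(\sum_lt_lQ_l)$. Define
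$$U=\mathsf D(Q_1,\dots,Q_{k+2}),\qquad H=\mathsf D(Q_1^-,\dots,Q_{k+1}^-)\,\hat V^x/s_g,$$
where $\hat V^x$ is the sample variance of $x$ in group $g$ in the last cohort. Across markets $j=1,\dots,M$, the estimator and its standard error are
$$\hat\beta=\frac{\sum_jU_j}{\sum_jH_j},\qquad \widehat{\mathrm{se}}=\frac{\{\sum_j(U_j-\hat\beta H_j)^2\}^{1/2}}{|\sum_jH_j|}.$$

**Theorem 5.2 (Short panels).** Let $M$ markets be drawn independently from a fixed population of markets with the same $G$ and the same case. Each is observed for $k+2$ independent cohorts of size $n$. Suppose that Assumptions 1–3 hold with constants, neighborhoods and rates common to all markets, including a bound on $J^{-1}$ and a positive lower bound on the shares. Suppose also that $\det K_{ww}\ne0$ with positive probability. Define
$$\bar\beta=\frac{\mathbb E\big[\,|\det K_{ww}|\,\mathrm{Cov}_g(x,a_g)/s_g\big]}{\mathbb E\big[\,|\det K_{ww}|\,\mathrm{Var}_g(x)/s_g\big]},$$
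where the expectations are over markets. As $n,M\to\infty$,
$$\hat\beta-\bar\beta=O_p(M^{-1/2}+\Delta_n).$$
If also $M\Delta_n^2\to0$ and $\mathrm{Var}(U-\bar\beta H)$ is bounded away from zero, then $(\hat\beta-\bar\beta)/\widehat{\mathrm{se}}\to_dN(0,1)$.

The target averages the market-specific slopes $\mathrm{Cov}_g(x,a_g)/\mathrm{Var}_g(x)$ with nonnegative weights. Type distributions and outcome equations may differ across markets. A market with singular $K_{ww}$ receives weight zero in the target, so no market-by-market rank test is needed.

## 6 Conclusion

Equilibrium fluctuations vanish as a market grows, but they remain as large as the variation on which cohort designs rely. They can therefore create a spurious peer effect. They also leave traces in other groups, and under our rank conditions those traces separate peer effects, group effects and selection, even when individuals sort on their peers.

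The results concern marginal changes near one equilibrium. We have not treated small groups, a growing number of groups in a market, large aggregate shocks, or drift in the population. Our short-panel estimator needs more cohorts as the number of selective groups grows, so it is best suited to data on many local markets.

# Supplemental Appendix: Proofs

**Notation.** Let $L=\log n$, and let $\mathbb P_n$ be the empirical law of the types. Constants $c,C>0$ may change from line to line. Write $w_{h,\pi}(\theta)=w(\theta)1\{g(\theta;\pi)=h\}$.

Let $\mathcal M(\pi,\ell)$ be the set of types for which $|v_h-p_h|\le\ell$ for some $h$, or
$$|\xi_h-\xi_l+\rho(m_h-m_l)|\le2\|\rho\|_\infty\ell\quad\text{for some }h\ne l.$$
A type outside this set makes the same choice at every state within distance $\ell$ of $\pi$. Assumption 2(i) gives
$$P\{\mathcal M(\pi,\ell)\}\le C\ell. \tag{S.1}$$

## S.A Proofs for Sections 2 and 3

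**Lemma S.1.** Let $w$ be bounded. W.o.p., uniformly over $\pi,\pi'$ in a fixed compact set,
$$|(\mathbb P_n-P)w_{h,\pi}|\le CL/\sqrt n, \tag{S.2}$$
$$|(\mathbb P_n-P)(w_{h,\pi}-w_{h,\pi'})|\le C\big(L\sqrt{|\pi-\pi'|/n}+L^2/n\big). \tag{S.3}$$

*Proof.* Take a grid of mesh $1/n$, which has polynomially many points. By (S.1), the variance of $w_{h,\pi}-w_{h,\pi'}$ is at most $C|\pi-\pi'|$. Bernstein's inequality gives (S.2) and (S.3) at each pair of grid points, with failure probability at most $Ce^{-cL^2}$. It also gives $\mathbb P_n\mathcal M(\pi,C/n)\le CL^2/n$ at each grid point. Take a union bound. The last inequality and (S.1) show that rounding a state to the grid changes every mean involved by $O(L^2/n)$. ∎

Define $\tilde w_h(\theta;\pi)=1\{g(\theta;\pi)=h\}(w-\mathbb E_hw)/s_h$, and let $\tilde\chi_h$ denote this function for $w=\chi_h$. Whenever $N_h=ns_h+O(L^2)$ at state $\pi$,
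$$\bar w_h-\mathbb E_hw=\frac{ns_h}{N_h}\mathbb P_n\tilde w_h(\cdot;\pi)=\mathbb P_n\tilde w_h(\cdot;\pi)+O(L^2/n). \tag{S.4}$$
Let $\psi(\theta;\pi)$ stack $(1\{g(\theta;\pi)=h\}-s_h)_{h\ge1}$ and $(\tilde\chi_h-\tilde\chi_0)_{h\ge1}$. Put
$$\hat\Psi(\pi)=\mathbb P_n\psi(\cdot;\pi)+(0,\ m^*-m+n^{-1/2}\nu),\qquad \Psi(\pi)=P\psi(\cdot;\pi)+(0,\ m^*-m).$$
Then $\Psi(\pi^*)=0$, $\partial\Psi(\pi^*)=J$, and $\sqrt n\hat\Psi(\pi^*)=-JF$. By (S.4), the two tolerances in Assumption 3 are together equivalent to $\hat\Psi(\pi)=O(L^2/n)$. Call such a state a *solution*.

**Lemma S.2.** Under Assumptions 1 and 2, there is a fixed ball around $\pi^*$ such that the following hold w.o.p.

(i) Every solution in the ball is within $CL/\sqrt n$ of $\pi^*$, and any two are within $CL^2/n$ of each other.

(ii) The ball contains a solution.

(iii) In Case I with unique limiting cutoffs, every market-clearing vector is a solution in the ball.

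*Proof.* (i) Choose the ball so that all its cutoffs are interior and $|\Psi(\pi)-\Psi(\pi')|\ge c|\pi-\pi'|$ on it. W.o.p. $|\nu|\le L$, so (S.2) gives $|\hat\Psi-\Psi|\le CL/\sqrt n$. This proves the first claim. For two solutions, (S.3) gives
$$c|\pi-\pi'|\le C\big(L\sqrt{|\pi-\pi'|/n}+L^2/n\big),$$
which proves the second.

(ii) Let $\bar\Psi(\pi)$ average $\hat\Psi$ over the ball of radius $1/n$ around $\pi$. This function is continuous, and by (S.3) it is within $CL^2/n$ of $\hat\Psi$. Also
$$\bar\Psi(\pi)=J(\pi-\pi^*)+O(L/\sqrt n+|\pi-\pi^*|^2).$$
For a large constant $C'$, the map $\pi\mapsto\pi-J^{-1}\bar\Psi(\pi)$ therefore sends the ball of radius $C'L/\sqrt n$ around $\pi^*$ into itself. Brouwer's theorem gives a zero of $\bar\Psi$. The nearest grid point is a solution, so a solution can be selected measurably.

(iii) Suppose that along a subsequence there are samples satisfying (S.2) with market-clearing vectors outside the ball. By compactness and continuity of $\sigma$, a limit point of these vectors clears the limiting market. This contradicts uniqueness. Inside the ball all cutoffs are positive, so every capacity is filled and $\hat\Psi=O(1/n)$. ∎

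**Proof of Theorem 3.1.**

*Step 1: expansion.* For bounded $w$, define
$$R(w,h)=\sqrt n(\mathbb P_n-P)(w_{h,\pi_n}-w_{h,\pi^*}).$$
By Lemmas S.1 and S.2, $R(w,h)=O(L^{3/2}n^{-1/4})$ w.o.p. Write $\doteq$ for equality w.o.p. up to a fixed linear combination of such terms and an error $O(L^2/\sqrt n)$.

The derivative of $\Psi$ is Lipschitz and $|\pi_n-\pi^*|^2\le CL^2/n$. Hence
$$0\doteq\sqrt n\hat\Psi(\pi_n)\doteq-JF+J\sqrt n(\pi_n-\pi^*),$$
so $\sqrt n(\pi_n-\pi^*)\doteq F$. For smooth $w$, the map $\pi\mapsto P\tilde w_h(\cdot;\pi)$ vanishes at $\pi^*$ and has derivative $\partial_\pi\mu_h(w;\pi^*)$ there. Thus (S.4) gives
$$\sqrt n(\bar w_h-\mathbb E_hw)\doteq e_h(w)+\partial_\pi\mu_h(w;\pi^*)F. \tag{S.5}$$

For any bounded $w$, (S.1), (S.2) and (S.4) give $\bar w_h-\mathbb E_hw=O(L/\sqrt n)$ w.o.p. Apply this to $\phi$ and $\partial_2f_g(\cdot,\mathbb E_g\phi)$. A second-order expansion of (2.1) then shows that $\bar y_g$ is the group mean of $o_g+a_g$, plus $n^{-1/2}\omega_g+O(L^2/n)$. With (S.5), we obtain
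$$\sqrt n(\bar z_h-\mathbb E_hz)\doteq\mathcal Z_h,\qquad \sqrt n(\bar y_g-\mathbb E_go_g)\doteq\mathcal Y_g.$$
Both sides, and the terms $R(w,h)$, are always bounded by $C(\sqrt n+|\nu|+|\omega|)$. Exceptional events therefore contribute negligibly to every moment. This proves the first assertion.

The same bounds show that the within-group sample covariances equal $V_g$ and $c_g$ up to $O(L/\sqrt n)$ w.o.p. They are always bounded, since $\omega_g$ cancels from them.

*Step 2: the rate.* Let $A$ be any coordinate of (3.1). It has mean zero and bounded moments. Products of two remainders have expectation $O(\Delta_n)$. It therefore suffices to show that $\mathbb E[A\,R(w,h)]=O(L^2/\sqrt n)$.

Write $R(w,h)=n^{-1/2}\sum_iR_i(\pi_n)$, where
$$R_i(\pi)=(w_{h,\pi}-w_{h,\pi^*})(\theta_i)-P(w_{h,\pi}-w_{h,\pi^*}).$$
Let $A^{(i)}$ omit the summand of $A$ that involves $\theta_i$. Let $\pi^{(i)}$ be the state obtained when $\theta_i$ is replaced by an independent copy. The pair $(A^{(i)},\pi^{(i)})$ is independent of $\theta_i$, so
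$$\mathbb E[A^{(i)}R_i(\pi^{(i)})]=0.$$
The replacement changes $\hat\Psi$ by $O(1/n)$. So $\pi^{(i)}$ is w.o.p. a solution of the original market, and Lemma S.2 gives $|\pi^{(i)}-\pi_n|\le CL^2/n$. Hence, w.o.p.,
$$|R_i(\pi_n)-R_i(\pi^{(i)})|\le C\,1\{\theta_i\in\mathcal M(\pi^{(i)},CL^2/n)\}+CL^2/n.$$
Conditioning on $(A^{(i)},\pi^{(i)})$ and using (S.1) gives $\mathbb E[A^{(i)}R_i(\pi_n)]=O(L^2/n)$. Finally, $|A-A^{(i)}|\le C/\sqrt n$ and $\mathbb E|R_i(\pi_n)|\le CL/\sqrt n$. Thus $\mathbb E[A\,R_i(\pi_n)]=O(L^2/n)$ uniformly in $i$. Summing proves the claim.

*Step 3: the covariances.* We have
$$\mathrm{Cov}(e_h(w),e_l(w'))=1\{h=l\}\,\mathrm{Cov}_h(w,w')/s_h,$$
and $e_h$ is independent of $\omega$. Also $\mathrm{Cov}_g(z,o_g+a_g)=c_g+V_g\beta_g$. Taking covariances in (3.1) gives (3.2) and (3.3). ∎

## S.B Proofs for Section 4

**Proof of Theorem 4.1.** Delete the blocks outside $\mathcal H\cup\{g\}$. Let $K_{\cdot\mathcal H}$ consist of the columns of $K$ indexed by $\mathcal H$. By (3.4),
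$$\mathrm{rank}\,K_{\mathcal H\mathcal H}\le\mathrm{rank}\,K_{\cdot\mathcal H}\le\dim\mathcal S_{\mathcal H\cup\{g\}}.$$
Under (4.1) both inequalities are equalities. So $K_{\cdot\mathcal H}$ spans $\mathcal S_{\mathcal H\cup\{g\}}$ and has the same kernel as $K_{\mathcal H\mathcal H}$.

By (3.4), there is $\zeta$ with $q-\iota_gV_g\beta_g/s_g=K_{\cdot\mathcal H}\zeta$. The blocks in $\mathcal H$ read $q_{\mathcal H}=K_{\mathcal H\mathcal H}\zeta$. Hence $\zeta-K_{\mathcal H\mathcal H}^+q_{\mathcal H}$ lies in the common kernel. Block $g$ now gives (4.2). ∎

**Proof of Proposition 4.1.** It suffices to treat $d=k/G$. The matrix $K$ is quadratic in the covariate function. Along $z+tz^0$, the determinant of $K_{\mathcal H\mathcal H}$ is thus a polynomial in $t$ whose coefficient on $t^{2k}$ is its value at $z^0$. We construct $z^0$ so that this value is nonzero. Below, a dot denotes a derivative in a direction $\dot\pi=(\dot p,\dot m)$, with $\dot m_0=0$.

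Choose $\delta>0$ so small that each group has positive mass outside $\mathcal M(\pi^*,\delta)$ and, in Case III, $\chi_h$ is not constant on that part of group $h$. There are then bounded functions $w^1$ and, in Case III, $w^2$ that vanish on $\mathcal M(\pi^*,\delta)$ and satisfy
$$\mathbb E_hw^1=1,\quad\mathrm{Cov}_h(w^1,\chi_h)=0,\qquad\mathbb E_hw^2=0,\quad\mathrm{Cov}_h(w^2,\chi_h)=1$$
for every $h$. For such a function, $\mu_h(w;\pi)=s_h\mathbb E_hw/\sigma_h(\pi)$ near $\pi^*$. Both are therefore smooth, with
$$\dot\mu_h(w^1)=-\dot\sigma_h/s_h,\qquad\dot\mu_h(w^2)=0.$$

Next let $u^*=\xi+\rho m^*$. For $h\ne g$, let $E_h$ be the set of types with $u_h^*,u_g^*\in[0,1]$, all other utilities in $[-2,-1]$, and each $v_l$ in a fixed compact subinterval of $(p_l^*,1)$. Put $w^3=\sum_{h\ne g}1_{E_h}$. Near $\pi^*$, a type in $E_h$ chooses between $h$ and $g$ according to utility alone. By Assumption 4, the density of $u_h^*-u_g^*$ on $E_h$, given $\rho$, is uniformly Lipschitz and positive at zero. Thus $w^3$ is smooth, and for $h\neq g$,
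$$s_h\dot\mu_h(w^3)=\ell_h(\dot m_h-\dot m_g)-\dot\sigma_h\,\mathbb E_hw^3,\qquad \ell_h>0.$$

The $G\times G$ matrix $\partial_p\sigma$ is nonsingular. Its off-diagonal entries are nonnegative, and its column sums are $-\partial\sigma_0/\partial p_l$. These sums are negative by Assumption 4, so the matrix is strictly diagonally dominant.

In Case III, take $z^0=(w^1,w^2,w^3)$. By (3.2) and (3.5),
$$K_{\mathcal H\mathcal H}=\begin{pmatrix}\Lambda_{\mathcal H}&B^0_{\mathcal H}\end{pmatrix}\begin{pmatrix}\Omega&\Gamma\\\Gamma'&0\end{pmatrix}\begin{pmatrix}\Lambda_{\mathcal H}&B^0_{\mathcal H}\end{pmatrix}'.$$
Assumption 4 makes $\Omega$ positive definite, and $\Gamma$ has full column rank. The middle matrix is therefore nonsingular. The outer matrix is square. A vector in its kernel corresponds to $\dot\pi$ and numbers $t_h$ with $\sum_{h\in\mathcal G}t_h=0$ such that
$$\Lambda_h\dot\pi+t_hr_h/s_h=0\quad\text{for all }h\ne g.$$
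The first coordinate gives $\dot\sigma_h=0$ for $h\ne g$, and hence for all $h$. The second gives $t_h=0$ for $h\ne g$, and hence for all $h$. The third gives $\dot m_h=\dot m_g$ for all $h$, so $\dot m=0$. Finally, $\partial_p\sigma\,\dot p=0$ gives $\dot p=0$. So $K_{\mathcal H\mathcal H}$ is nonsingular.

In Case II, take $z^0=(w^1,w^3)$. The same argument shows that $\Lambda_{\mathcal H}$ is nonsingular, and $K_{\mathcal H\mathcal H}=\Lambda_{\mathcal H}\Omega\Lambda_{\mathcal H}'$ with $\Omega$ positive definite. In Case I, take $z^0=w^1$ and keep only the cutoff coordinates, on which $\Omega$ is positive definite. ∎

**Proof of Theorem 4.2.** Keep only the cutoff coordinates, so that $\Omega$ is positive definite. Failure of (4.1) means that some $\zeta\in\mathbb R^G$ has $\Lambda_h\zeta=0$ for all $h\in\mathcal H$ and $\Lambda_g\zeta\ne0$.

*Step 1: two outcome equations.* For each $l\ge1$, let $I_l$ be the indicator of a box of types with the following properties.

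- Utilities lie in disjoint compact intervals, with $l$ ranked first and, if $l\ne g$, with $g$ ranked second.
- The qualification for $l$ satisfies $|v_l-p_l^*|\le\delta$.
- Every other $v_h$ lies in a fixed compact subinterval of $(p_h^*,1)$.

Near $p^*$, whether such a type joins $g$ depends only on whether $v_l\ge p_l$. By Assumption 4, $I_l$ is smooth. As $\delta\to0$, the gradient $\partial_p\mu_g(I_l)$ converges to a nonzero multiple of the $l$th unit vector, and $\mathrm{Cov}_g(z,I_l)\to0$.

Consider the linear map $\phi\mapsto(\partial_p\mu_g(\phi)',\mathrm{Cov}_g(z,\phi))$ on the span of the $I_l$ and the coordinates of $z$. As $\delta\to0$, its matrix converges to a block triangular matrix whose diagonal blocks are a nonsingular diagonal matrix and $V_g$. Fix $\delta$ so small that the map is invertible. Choose $\phi$ with
$$\partial_p\mu_g(\phi)'=\Omega^{-1}\zeta,\qquad\mathrm{Cov}_g(z,\phi)=-s_g\Lambda_g\zeta,$$
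and subtract a constant so that $\mathbb E_g\phi=0$.

By (S.5) and the central limit theorem, $\sqrt n\bar\phi_g$ and the normalized covariate means are jointly asymptotically normal. For $h\in\mathcal H\cup\{g\}$, their limiting covariance is
$$-1\{h=g\}\Lambda_g\zeta+\Lambda_h\zeta=0.$$
Let $\varsigma^2$ be the limiting variance of $\sqrt n\bar\phi_g$. Set outcomes to zero outside $g$. In group $g$, compare
$$y_i=\bar\phi_g+n^{-1/2}\omega_g,\quad\omega_g\sim N(0,1),\qquad\text{with}\qquad y_i=n^{-1/2}\omega_g,\quad\omega_g\sim N(0,1+\varsigma^2).$$
The first equation has $\beta_g=-s_gV_g^{-1}\Lambda_g\zeta\ne0$, and the second has $\beta_g=0$.

Individuals are exchangeable and capacities are filled w.o.p. The data therefore reduce to the integer vector $Z$ of covariate counts and the scalar $Y=\sqrt n\bar y_g$. After centering and scaling $Z$, the pair $(Z,Y)$ has the same weak limit under both equations.

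*Step 2: shifting the counts.* Call an individual *free* if $|v_l-p_l^*|>\delta$ for all $l$. We may take $\delta$ so small that every covariate value has positive probability among the free types of every group.

Condition on who is free, on $g(\theta_i;\pi^*)$ for free individuals, and on the full types of the others. This information determines the stable matchings that have cutoffs within $\delta$ of $p^*$, and how individuals rank them. By Lemma S.2, the deferred acceptance outcome agrees w.o.p. with a matching determined by this information. Using that matching changes the laws by $o(1)$.

Conditionally, $Z$ is then a constant plus independent multinomial vectors. With probability tending to one, each has a number of trials of order $n$. Shifting one count by one changes such a law by $O(n^{-1/2})$ in total variation. To see this, condition on the sum of that count and the omitted cell, and use the unimodality of the binomial law.

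Also, $Y$ is an affine function of $Z$ with slope $O(n^{-1/2})$, plus an independent normal variable. In both models, therefore, uniformly in integer vectors $j$,
$$d_{TV}\{(Z+j,Y),(Z,Y)\}\le C|j|/\sqrt n+o(1). \tag{S.6}$$

*Step 3: total variation.* Fix $\varepsilon>0$. Add to each coordinate of $Z$ an independent uniform variable on $[0,\lfloor\varepsilon\sqrt n\rfloor)$. By (S.6), the resulting law is within $C\varepsilon+o(1)$ of the law obtained by adding uniforms on $[0,1)$. The latter operation loses no information.

After normalization, each perturbed pair is a weakly convergent vector plus an independent vector whose density converges in $L^1$. That independent vector consists of the uniforms and $\omega_g$. Such a sum converges in total variation. The two limits agree by Step 1. The distance between the original laws thus has limit superior at most $C\varepsilon$, and $\varepsilon$ is arbitrary.

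For the last assertion, let $T\to\infty$ so slowly that $T$ times this distance tends to zero. ∎

**Proof of Theorem 4.3.** The expansion of $f_g$ used in the proof of Theorem 3.1 shows that the limiting mean outcome of group $g$ has derivative $\lambda_g'$ in the state. Put $\lambda=\sum_gs_g\lambda_g$.

Change the shares by $ds$ and add $du$ to the right side of (2.3). The implicit function theorem gives $d\pi=J^{-1}(ds,-du)$, and
$$dW=\sum_{h\ge1}(\mathbb E_ho_h-\mathbb E_0o_0)\,ds_h+\lambda'd\pi.$$
Hence $-\lambda'J^{-1}=(\tau',\eta')$. By Theorem 3.1, up to a term that vanishes in mean square,
$$\sqrt n(\bar y-W)=\sum_gs_g\{e_g(o_g+a_g)+\omega_g\}+\sum_{h\ge1}\tau_hD_h+\sum_{h\ge1}\eta_h\{e_h(\chi_h)-e_0(\chi_0)+\nu_h\}.$$
Taking the covariance with $n^{-1/2}\sum_iz_i$ gives (4.3).

The left side of (4.3) is identified by Theorem 4.1. The vectors $s_h(\mathbb E_hz-\mathbb Ez)$, $h\ge1$, are obtained from the vectors $\mathbb E_hz-\mathbb E_0z$ by multiplying by the nonsingular matrix $\mathrm{Var}(D_1,\dots,D_G)$. Under (a), the last sum in (4.3) vanishes. Under (b), $r_h=V_h\beta_h$ is identified. In either case, the stated linear independence determines $\tau$, and hence $\kappa$. ∎

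**Proof of Corollary 4.1.** By (2.2), up to additive constants, $o_g=\epsilon_g$ and $a_g=(\gamma_2'z+\gamma_1\epsilon_g)/(1-\gamma_1)$. Thus
$$\beta_g=\frac{\gamma_2+\gamma_1b_g}{1-\gamma_1}.$$
Differencing across the two groups identifies $\gamma_1/(1-\gamma_1)$, and then $\gamma_1$ and $\gamma_2$.

In part (ii), $(1-\gamma_1)W=\sum_gs_g\alpha_g+\mathbb E[\gamma_2'z+\epsilon]$. Therefore $\eta=0$ and $\alpha_h-\alpha_0=(1-\gamma_1)\kappa_h$. Theorem 4.3(a) applies. ∎

## S.C Proofs for Section 5

**Proof of Theorem 5.1.** By Theorem 3.1 and Step 1 of its proof, the normalized means have bounded fourth moments, and each estimated matrix has error $O_p(T^{-1/2}+\Delta_n)$. The threshold tends to zero more slowly than this rate. With probability tending to one, it therefore removes exactly the eigenvalues that converge to zero. Inversion on the remaining eigenspaces is locally Lipschitz at $K_{\mathcal H\mathcal H}$, because its nonzero eigenvalues are separated from zero. The result follows from (4.2). ∎

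**Proof of Theorem 5.2.** First condition on a market's primitives.

*Moments.* The mixed discriminant is unchanged if all its arguments are multiplied on the left and right by fixed matrices of determinant one. Subtracting constants from $A_t$ and $\tilde A_t$ is such an operation. We may therefore center both vectors at their limiting values. Theorem 3.1 then bounds every moment of $U$ and $H$, uniformly over markets and $n$.

*Means.* The mixed discriminant is multilinear, and $\mathsf D(Q,\dots,Q)=\det Q$. Independence of cohorts and a Schur complement give
$$\mathbb EU=\det\mathbb EQ_1=\det\{\mathrm{Cov}(A_1,\tilde A_1)-\mathbb E\hat C_1\}=\det\begin{pmatrix}K_{ww}&q_w\\K_{xw}&q_x\end{pmatrix}+O(\Delta_n),$$
where the index $x$ refers to that covariate in group $g$.

Subtract $\mathrm{Cov}_g(x,a_g)/s_g$ from the lower right entry of the last matrix. By (3.4), its $k+1$ columns are then projections of vectors in $\mathcal S$. They are linearly dependent, because $\dim\mathcal S\le k$. Hence
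$$\mathbb EU=\det(K_{ww})\,\mathrm{Cov}_g(x,a_g)/s_g+O(\Delta_n).$$
Multilinearity and independence of the last cohort likewise give
$$\mathbb EH=\det(K_{ww})\,\mathrm{Var}_g(x)/s_g+O(\Delta_n).$$

*Signs.* In Cases I and II, $K_{ww}$ is positive semidefinite. In Case III it is a $3G\times3G$ matrix. By (3.2), its quadratic form is nonnegative on $\ker B_w'$, which has dimension at least $2G$. The form is zero on $\ker\Lambda_w'$, which has dimension at least $G$. It therefore has at most $G$ negative and at most $2G$ positive eigenvalues. Its determinant is thus zero or has sign $(-1)^G$. In each case the nonzero determinants have a common sign across markets.

*Conclusion.* Averaging over markets, $\mathbb E[U-\bar\beta H]=O(\Delta_n)$, while $\mathbb EH$ converges to a nonzero constant. Now
$$\hat\beta-\bar\beta=\frac{\sum_j(U_j-\bar\beta H_j)}{\sum_jH_j}.$$
Chebyshev's inequality gives the stated rate. If $M\Delta_n^2\to0$, the mean of the numerator is $o(\sqrt M)$. The bounded moments give Lyapunov's condition and show that
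$$M^{-1}\sum_j(U_j-\hat\beta H_j)^2-\mathrm{Var}(U-\bar\beta H)\to_p0.$$
Slutsky's theorem completes the proof. ∎
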